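\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}

\newtheorem{theorem}{Theorem}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Sharp guarantees on mutual information for linear neurons with
lognormal input rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mutual information between lognormal input rates and the output of a linear
neuron with $n$ noisy synapses has been estimated by an uncontrolled
approximation. We prove that it is at least the Gaussian formula built from the
same means and covariances, for every $n$ and every distribution of uncorrelated
weights with a common mean and variance. The rates can be independent, or can
have homogeneous nonnegative correlations obeying a positive semidefiniteness
condition, as in nested assemblies and weakly correlated rings. For stationary
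chains with summable nonnegative covariances, the inequality holds for all large
$n$. Among independent identically distributed rates, under mild moment
conditions, no distribution with the same mean and variance guarantees more
uniformly in $n$ and the weights, and only the lognormal keeps the guarantee
under all power transformations. For independent lognormal weights we obtain an
explicit upper bound, which excludes a previously reported divergence. If the
rates are independent too, the gain over the Gaussian formula is of order $1/n$
at fixed variances. At fixed synaptic noise, the gain vanishes or persists
according to whether the variance of the log-rates, divided by $\ln n$, tends to
a limit below or above $1/2$.

\begin{description}
\item[Keywords] mutual information, lognormal distribution, synaptic noise,
stochastic localization, minimax coding.
\end{description}
\end{abstract}

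\maketitle

\section{Introduction}

Firing rates and synaptic strengths in the cerebral cortex are distributed
approximately lognormally \cite{song,hromadka,buzsaki}. Mechanisms that generate
such distributions have been proposed, e.g., \cite{koulakov}, but it is much
less clear whether they help a neuron to transmit information. The obstacle is
that a neuron adds its inputs, and the density of a sum of lognormal variables
has no known closed form.

Chwi{\l}ka and Karbowski \cite{ck} studied mutual information (MI) between
lognormal rates $f=(f_1,\dots,f_n)$ and the output $Y=\sum_i w_if_i$ of a neuron
with random lognormal weights. They treated $(f,Y)$ as jointly lognormal and
matched moments (see \cite{fenton} for this method, and \cite{fan} for a related
application). Their expression generally exceeds the Gaussian formula $\MI_g$,
and it diverges at finite variances. Both findings rest on the approximation.
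On the rigorous side, the inequality $\MI\ge\MI_g$ is known for Gaussian inputs
\cite{medard,mitra,bowsher}. Its proof uses their maximal entropy at a given
covariance, a property that positive rates cannot have. Indeed, under additive
Gaussian noise every non-Gaussian signal falls below the Gaussian formula.

In this paper, we prove that $\MI\ge\MI_g$ for lognormal rates, for every $n$
and arbitrary uncorrelated weights with a common mean and variance. This holds
for independent rates, and for correlated rates satisfying conditions
(C1)--(C3) of Sec.~\ref{sec:main} (Theorem~\ref{th:main}). It also holds for
long stationary chains with summable nonnegative covariances
(Theorem~\ref{th:chain}). From the main inequality we derive an upper bound for
lognormal weights, which rules out the divergence (Theorem~\ref{th:upper}). For
independent identically distributed rates we then bound the gain over $\MI_g$
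from both sides (Theorem~\ref{th:gain}), and show that the lognormal
distribution solves a minimax coding problem (Theorem~\ref{th:opt}). The main
proof discloses the rates gradually, in such a way that they remain
conditionally lognormal, and combines this with Pr\'ekopa's theorem on
log-concave functions.

\section{Preliminaries}

\subsection{Lognormal rates and the neuron model}

Let $z$ be a centered Gaussian vector in $\mathbb{R}^n$ with positive
semidefinite covariance matrix $\Sigma$, where $\Sigma_{ii}=\sigma_f^2>0$. The
rates and their moments are
\begin{equation}
f_i=m_ie^{z_i-\sigma_f^2/2},\qquad \av{f_i}=m_i>0,\qquad
\av{f_if_j}=m_im_je^{\Sigma_{ij}}.
\end{equation}
We put $m_i=1$ unless stated otherwise. The output is
\begin{equation}
Y=\sum_{i=1}^n w_if_i .
\end{equation}
As in \cite{ck}, the weights are unknown to the observer and act as noise.

We call the weights \emph{admissible} if they are independent of $f$ and
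pairwise uncorrelated, with mean $1$ and variance $v\in(0,\infty)$. Any common
nonzero mean reduces to $1$ by a change of units, so $v=\Var(w)/\av{w}^2$.
Admissible weights may be discrete, may vanish, and may change sign. By
\emph{lognormal weights} we mean independent admissible weights with Gaussian
$\ln w_i$ of variance $\sigma_w^2>0$. For them $v=e^{\sigma_w^2}-1$.

\subsection{Mutual information and the Gaussian formula}

$\MI(U,Y)$ is the relative entropy of the joint distribution of $(U,Y)$ with
respect to the product of its marginals. It equals the difference of
differential entropies $h(Y)-h(Y|U)$ when both are finite. We measure it in
nats and abbreviate $\MI=\MI(f,Y)$. With $|f|^2=\sum_if_i^2$, the Gaussian
formula is
\begin{equation}\label{eq:g}
\MI_g=\frac12\ln\frac{\Var(Y)}{\av{\Var(Y|f)}}
=\frac12\ln\Big(1+\frac{\Var(\sum_if_i)}{v\av{|f|^2}}\Big).
\end{equation}
It is defined for any rates with finite second moments. For large $n$ and to
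first order in the correlations, it is Eq.~(39) of \cite{ck}.

The known bound for Gaussian inputs can be applied to $z$, but it does not reach
Eq.~(\ref{eq:g}). For independent rates, linear regression of $z$ on $Y$ gives
$\MI\ge-\frac12\ln[1-n\sigma_f^2/\Var(Y)]$, whereas $\MI_g$ is the same
expression with $e^{\sigma_f^2}-1$ in place of $\sigma_f^2$.

We use the following four published facts.
\begin{enumerate}
\item[(F1)] If $\av{e^{L(U,y)}}\le1$ for every fixed $y$, and $L(U,Y)$ is
integrable, then $\MI(U,Y)\ge\av{L(U,Y)}$. This follows from the
Donsker--Varadhan formula \cite{dupuis}.
\item[(F2)] The quantity $D(U)=\frac12\ln[2\pi e\Var(U)]-h(U)$ is the relative
entropy of the standardized variable $U$ with respect to a standard Gaussian. It
is nonnegative, vanishes only for Gaussian $U$, and is lower semicontinuous
under weak convergence of the standardized variables \cite{dupuis}.
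\item[(F3)] Integrating a log-concave function over some of its variables gives
a log-concave function of the remaining ones \cite{prekopa}.
\item[(F4)] Let $g$ be a standard Gaussian vector, and let $A$ be convex with
$\av{e^{pA(g)}}<\infty$ for all $p>0$. Then $\Phi(p)=p^{-1}\ln\av{e^{pA(g)}}$,
with $\Phi(0)=\av{A(g)}$, is convex on $\mathbb{R}$ (Theorem~1 of \cite{chen}).
\end{enumerate}

\subsection{Information gained by gradual disclosure of the rates}

Let $R(t)$, $0\le t\le T<\infty$, be a continuously differentiable path of
symmetric matrices with $R(0)=0$. Assume that
\[
Q(t)=dR/dt\qquad\mbox{and}\qquad C(t)=\Sigma-R(t)
\]
are positive semidefinite. Take a standard Brownian motion $B$ in
$\mathbb{R}^n$ and put $z(t)=\int_0^tQ^{1/2}dB$. We realize $z$ as $z(T)$ plus
an independent centered Gaussian vector of covariance $C(T)$, with all of these
independent of the weights. Thus $R$ is the disclosed part of the covariance,
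and $C$ is the hidden part.

Let $\av{\cdot}_t$ be the average conditioned on $B$ up to time $t$. Then
\[
F_i(t)\equiv\av{f_i}_t=m_ie^{z_i(t)-R_{ii}/2},\qquad dF_i=F_i\,dz_i(t),\qquad
\av{f_if_j}_t=F_iF_je^{C_{ij}}.
\]
For admissible weights, $Y$ has conditional mean $M_t=\sum_iF_i$ and conditional
variance
\begin{equation}\label{eq:V}
V_t=S_t+N_t,\qquad S_t=\sum_{ij}F_iF_j(e^{C_{ij}}-1),\qquad
N_t=v\sum_iF_i^2e^{C_{ii}}.
\end{equation}
The signal part $S_t$ is the conditional variance of $\sum_if_i$. The noise part
$N_t=v\av{|f|^2}_t$ is a martingale. In particular $V_t\ge v|F|^2$, and
$\MI_g=\frac12\ln(1+S_0/N_0)$.

Suppose that the weights have finite moments of order $2d$, where $d=1$ or $2$.
For $k\le2d$, the martingale $\av{Y^k}_t$ is a polynomial in $F$, and
\[
d\av{Y^k}_t=\eta_k\cdot dB,\qquad
\eta_k=Q^{1/2}\big(F_i\,\partial_{F_i}\av{Y^k}_t\big)_{i=1}^n .
\]
Take a test function $\psi_t(y)=\sum_{k=0}^da_k(t)y^k$, whose coefficients are
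continuous adapted processes in $\mathbb{R}^n$ with moments of every order
bounded on $[0,T]$. Define
\[
L(B,y)=\sum_{k=0}^dy^k\int_0^Ta_k\cdot dB-\frac12\int_0^T|\psi_t(y)|^2dt .
\]
For fixed $y$, $e^{L}$ is the final value of a positive local martingale
starting at $1$, so $\av{e^{L(B,y)}}\le1$. The moment assumptions make $L(B,Y)$
integrable. Conditioning on $B$ and using the It\^o isometry, we get
$\av{Y^k\int_0^Ta_k\cdot dB}=\int_0^T\av{a_k\cdot\eta_k}dt$. Since
$B\to f\to Y$ is a Markov chain, data processing and (F1) yield
\begin{equation}\label{eq:test}
\MI\ge\int_0^T\av{\sum_ka_k\cdot\eta_k-\frac12|\psi_t(Y)|^2}dt .
\end{equation}

We have $\eta_0=0$ and $\eta_1=Q^{1/2}F$. The choice
$\psi_t(y)=\eta_1(y-M_t)/V_t$ is allowed because $V_t\ge v|F|^2$. It gives, for
all admissible weights,
\begin{equation}\label{eq:lin}
\MI\ge\frac12\int_0^T\av{\frac{F^TQF}{V_t}}dt .
\end{equation}
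The ingredients of this step are standard: representations of entropy through
Brownian drifts \cite{lehec,emz}, and the bound on Fisher information by two
moments \cite{stein}. What remains is to choose the path, and to control the
average of the ratio in Eq.~(\ref{eq:lin}).

\section{Exact lower bounds on MI in input networks}\label{sec:main}

\subsection{The main inequality}

For correlated rates we consider three conditions.
\begin{enumerate}
\item[(C1)] Homogeneity: for each $i,j$ there is a permutation of the neurons
that maps $i$ to $j$ and leaves $\Sigma$ unchanged.
\item[(C2)] Nonnegativity: $\Sigma_{ij}\ge0$ for all $i,j$.
\item[(C3)] The matrix with elements $H_{ij}=1-e^{-\Sigma_{ij}}$ is positive
semidefinite.
\end{enumerate}
Note that $H_{ij}=\mathrm{Cov}(f_i,f_j)/\av{f_if_j}$ can be measured directly. A
condition of the form (C3) also characterizes normalized complete
Nevanlinna--Pick kernels \cite{agler}, although we do not need that theory. The
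matrix $\Sigma=\sigma_f^2I$ satisfies all three conditions.

We choose the hidden covariance as
\begin{equation}\label{eq:path}
C_{ij}(t)=-\ln\big(1-e^{-t}H_{ij}\big)=\sum_{k\ge1}\frac{e^{-kt}}{k}(H_{ij})^k .
\end{equation}
The series converges since $0\le H_{ij}<1$, and $C(0)=\Sigma$. Moreover,
\begin{equation}
Q_{ij}=-\frac{dC_{ij}}{dt}=\sum_{k\ge1}e^{-kt}(H_{ij})^k=e^{C_{ij}}-1 .
\end{equation}
By (C3) and the Schur product theorem, $C$ and $Q$ are positive semidefinite, so
the path is allowed for every $T$. Along it, the quadratic variation of $F$
grows at a rate equal to the conditional covariance of $f$. This is the
normalization of Eldan's stochastic localization \cite{eldan}, but here the
conditional distribution stays lognormal.

It follows that $F^TQF=S_t$. Using $\av{F_iF_j}=m_im_je^{\Sigma_{ij}-C_{ij}}$,
we also find
\begin{equation}\label{eq:means}
\av{S_t}=\sum_{ij}m_im_je^{\Sigma_{ij}}(1-e^{-C_{ij}})=e^{-t}S_0,\qquad
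\av{N_t}=N_0 .
\end{equation}
The key step is the inequality
\begin{equation}\label{eq:key}
\av{\frac{N_t}{V_t}}\le\frac{\av{N_t}}{\av{V_t}} .
\end{equation}
For $\Sigma=\sigma_f^2I$ and arbitrary $m_i$ it is an equality, because
$S_t/N_t=(1-e^{-C_{11}})/v$ is not random.

Now let $m_i=1$, assume (C1)--(C3), and fix $t$. By Eq.~(\ref{eq:V}),
$V_t=\mathcal V(z(t))$, where
\[
\mathcal V(x)=\sum_{ij}b_{ij}e^{x_i+x_j-R_{11}},\qquad
b_{ij}=e^{C_{ij}}-1+ve^{C_{ii}}\delta_{ij}.
\]
Condition (C2) gives $b_{ij}\ge0$, and hence $\ln\mathcal V$ is convex. The
function $e^{-|g|^2/2}/\mathcal V(R^{1/2}g+x)$ is then log-concave in $(g,x)$.
By (F3),
\[
\varphi(x)=\av{1/\mathcal V(z(t)+x)}
\]
is log-concave.

Let $r_i$ be the $i$-th column of $R(t)$. Weighting the distribution of $z(t)$
by $e^{z_i(t)+z_j(t)}$ shifts its mean by $r_i+r_j$. Therefore
\begin{equation}\label{eq:shift}
\av{F_iF_j/V_t}=\av{F_iF_j}\,\varphi(r_i+r_j).
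\end{equation}
Every permutation that preserves $\Sigma$ also preserves $C$, $R$, and
$\mathcal V$. By (C1), $\varphi(2r_i)$ thus has the same value $\varphi_0$ for
all $i$. Log-concavity gives
\[
\varphi(r_i+r_j)\ge\sqrt{\varphi(2r_i)\varphi(2r_j)}=\varphi_0 .
\]
Multiplying Eq.~(\ref{eq:shift}) by $b_{ij}$ and summing, we obtain
$1\ge\varphi_0\av{V_t}$. On the other hand, $N_t$ contains only terms with
$i=j$, so $\av{N_t/V_t}=\varphi_0\av{N_t}$. Together these prove
Eq.~(\ref{eq:key}).

Since $S_t/V_t=1-N_t/V_t$, Eqs.~(\ref{eq:lin}), (\ref{eq:means}), and
(\ref{eq:key}) imply, in the limit $T\to\infty$,
\[
\MI\ge\frac12\int_0^\infty\frac{e^{-t}S_0}{e^{-t}S_0+N_0}\,dt
=\frac12\ln\Big(1+\frac{S_0}{N_0}\Big).
\]
We have proved the central result of this paper.

\begin{theorem}\label{th:main}
Let the rates be lognormal. Assume either (a) $\Sigma=\sigma_f^2I$ with
arbitrary means $m_i>0$, or (b) $m_i=1$ and conditions (C1)--(C3). Then, for
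every $n\ge1$ and all admissible weights,
\begin{equation}\label{eq:main}
\MI\ge\MI_g=\frac12\ln\Big(1+\frac{\sum_j(e^{\Sigma_{1j}}-1)}{v\,e^{\sigma_f^2}}\Big).
\end{equation}
\end{theorem}

The same bound holds if $Y$ passes through any strictly increasing transfer
function, since that does not change MI. We show in Sec.~\ref{sec:comp} that
neither (C1) nor (C2) can be omitted.

\subsection{Specific networks}

In the first three cases (C1) and (C2) hold by construction. We verify (C3), so
that Theorem~\ref{th:main} applies at every network size.

\subsubsection{Case of nested assemblies.}

Level $0$ consists of the whole population. Each assembly of level $l-1$ splits
into $k_l$ assemblies of level $l$, down to single neurons at the last level.
Let $\Sigma_{ij}=\rho_l$, where $l$ is the deepest level at which $i$ and $j$
share an assembly, and $0\le\rho_0\le\rho_1\le\cdots$. Then $H$ is a nonnegative
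combination of the matrices $\mathbf 1_A\mathbf 1_A^T$, where $\mathbf 1_A$ is
the indicator vector of an assembly $A$. Thus (C3) holds for any variance and
any strength of correlations. Equally and positively correlated rates are a
special case.

\subsubsection{Case of a ring with exponentially decaying correlations.}

Let $\Sigma_{ij}=\sigma_f^2\gamma^{d}$, where $0<\gamma<1$ and
$d=\min(|i-j|,n-|i-j|)$. This is the periodic version of the
Kac--Murdock--Szeg\H{o} covariance used in \cite{ck}. Condition (C3) holds if
\begin{equation}\label{eq:ring}
\sigma_f^2\le1\qquad\mbox{or}\qquad\gamma\sigma_f^2\le\ln2 .
\end{equation}

To see this, it suffices to show that the positive decreasing sequence
$1-\exp(-\sigma_f^2\gamma^d)$ is convex in $d$. On $0\le d\le n/2$ it is then a
nonnegative combination of a constant and of the functions $(l-d)_+$ with
integer $l\le n/2$. Each of these defines a Gram matrix, because it counts the
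overlap of the two arcs of length $l$ that start at $i$ and $j$.

Put $x=\sigma_f^2\gamma^d$. The second derivative in $d$ equals
$(\ln\gamma)^2x(1-x)e^{-x}$, which is nonnegative if $\sigma_f^2\le1$. In the
other case $x\le\ln2$ for $d\ge1$, and convexity at $d$ means that
$\exp(-xe^u)+\exp(-xe^{-u})\le2e^{-x}$ for $u=-\ln\gamma$. The derivative of the
left side in $u$ has the sign of $x\sinh u-u$. Hence the left side first
decreases from $2e^{-x}$ and then increases towards $1\le2e^{-x}$, as required.

\subsubsection{Case of a homogeneous network with weak correlations.}

Assume (C1), (C2), and $\sum_{j\ne i}\Sigma_{ij}\le1-e^{-\sigma_f^2}$. Since
$H_{ij}\le\Sigma_{ij}$, the matrix $H$ is diagonally dominant, and (C3) follows
regardless of the topology.

\subsubsection{Case of a long open chain.}

An open chain generally violates (C1), and it may violate (C3). A different
disclosure path gives the following result (see Appendix~\ref{app:chain}).

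\begin{theorem}\label{th:chain}
Let the rates be lognormal with $\Sigma_{ij}=s_{i-j}$, where
$(s_k)_{k\in\mathbb Z}$ is a fixed covariance sequence with
$\sum_k|s_k|<\infty$. There are a real constant $c$ and a sequence
$\epsilon_n\to0$, depending only on $(s_k)$ and $v$, such that for all
admissible weights
\begin{equation}\label{eq:chain}
\MI\ge\MI_g+\frac{c+\epsilon_n}{n}.
\end{equation}
If all $s_k\ge0$ and $s_k>0$ for some $k\ne0$, then $c>0$, and so $\MI>\MI_g$
for all large $n$.
\end{theorem}

The last statement covers the model of \cite{ck}, $s_k=\sigma_f^2\gamma^{|k|}$,
for every $\sigma_f$ and every $0<\gamma<1$.

\section{Information transfer for neurons with lognormal synapses}

\subsection{Entropy of lognormal sums and an upper bound on MI}

For a random vector $\xi$ define
\begin{equation}
J(\xi)=\frac12\Big(\ln\av{|\xi|^2}-\av{\ln|\xi|^2}\Big)\ge0 .
\end{equation}
Suppose that $\xi$ is lognormal with equal means, and that $\ln\xi$ has
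covariance matrix $\Gamma$ with constant diagonal. Put
$Z=|\xi|^2/\av{|\xi|^2}$. Then $\ln Z$ is a convex function of a standard
Gaussian vector, and (F4) applies with $\Phi(0)=-2J$ and $\Phi(1)=0$. Convexity
at the points $0<1<p$ gives $(p-1)\Phi(0)+\Phi(p)\ge0$, that is,
\begin{equation}\label{eq:Jp}
J(\xi)\le\frac{\ln\av{Z^p}}{2p(p-1)} .
\end{equation}
For $p=2$ this reads
\begin{equation}\label{eq:J2}
J(\xi)\le\frac14\ln\Big(\frac1{n^2}\sum_{ij}e^{4\Gamma_{ij}}\Big)\le\Gamma_{11}.
\end{equation}

Next, apply Theorem~\ref{th:main} to independent Gaussian weights. For them
$h(Y|f)=\frac12\av{\ln(2\pi ev|f|^2)}$, so $\MI=\MI_g+J(f)-D(Y)$. The theorem
says that $D(Y)\le J(f)$. As $v\to0$, $Y$ tends to $\sum_if_i$ in mean square,
and (F2) gives
\begin{equation}\label{eq:ent}
D\Big(\sum_if_i\Big)\le J(f)\qquad
\mbox{under assumption (a) or (b) of Theorem~\ref{th:main}.}
\end{equation}
In case (b), Eqs.~(\ref{eq:J2}) and (\ref{eq:ent}) give an explicit error bound
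in the entropic central limit theorem for correlated lognormal summands. For
independent identically distributed summands it has the optimal order $1/n$,
which is known with unspecified constants from \cite{bcg}.

We now exchange the roles of rates and weights. Let the weights be lognormal,
and let $f$ be any positive random vector with finite $\av{f_i^2}$ and
$\av{|\ln f_i|}$. Given $f$, the synaptic inputs $\xi_i=w_if_i$ are independent
lognormal variables with means $f_i$. Their sum has variance $v|f|^2$, and
$|\xi|^2$ has mean $(1+v)|f|^2$. We apply Eq.~(\ref{eq:ent}), case (a), to them
and average over $f$:
\[
h(Y|f)\ge\frac12\ln\frac{2\pi ev}{1+v}+\frac12\av{\ln|\xi|^2}
=\frac12\ln\big(2\pi ev\av{|f|^2}\big)-J(\xi).
\]
Subtracting this from $h(Y)=\frac12\ln[2\pi e\Var(Y)]-D(Y)$, and using
Eq.~(\ref{eq:J2}), we arrive at the following bound.

\begin{theorem}\label{th:upper}
For lognormal weights, and positive rates with finite $\av{f_i^2}$ and
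$\av{|\ln f_i|}$,
\begin{equation}\label{eq:up}
\MI\le\MI_g+J(\xi)-D(Y),\qquad \xi_i=w_if_i .
\end{equation}
If the rates are lognormal with equal means, then without any of the conditions
(C1)--(C3), and with $\Gamma=\Sigma+\sigma_w^2I$,
\begin{equation}\label{eq:up2}
\MI-\MI_g\le\frac14\ln\Big(\frac1{n^2}\sum_{ij}e^{4\Gamma_{ij}}\Big)
\le\sigma_f^2+\sigma_w^2 .
\end{equation}
\end{theorem}

Thus MI is finite for all finite variances with $\sigma_w>0$, and the divergence
found in \cite{ck} is an artifact of moment matching. For the chains of
Theorem~\ref{th:chain}, the middle expression in Eq.~(\ref{eq:up2}) is $O(1/n)$.
With lognormal weights we therefore have $\MI=\MI_g+O(1/n)$ for correlations of
either sign, and
\begin{equation}
\lim_{n\to\infty}\MI=\frac12\ln\Big(1+
\frac{\sum_{k\in\mathbb Z}(e^{s_k}-1)}{e^{\sigma_f^2}(e^{\sigma_w^2}-1)}\Big).
\end{equation}

\subsection{Comparison between exact MI and the Gaussian formula}\label{sec:comp}

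A quadratic test function in Eq.~(\ref{eq:test}) shows how much the heavy tails
add (see Appendix~\ref{app:gain}).

\begin{theorem}\label{th:gain}
Let the rates be independent and lognormal with equal means, and let the weights
be lognormal. Put $\sigma^2=\sigma_f^2+\sigma_w^2$ and $\Delta=\MI-\MI_g$. For
every $n$ and every $1<p\le2$,
\begin{align}
\Delta&\ge\frac1{12}\int_0^{\sigma_f^2}e^{-2(\sigma^2-t)}
\max\Big\{\frac1n,\Big(1-\sqrt{\frac{\ln n}{2t}}\Big)_+^2\Big\}\,dt,
\label{eq:gainlow}\\
\Delta&\le\frac1{2p(p-1)}\ln\Big[1+\big(e^{2p\sigma^2}/n\big)^{p-1}\Big].
\label{eq:gainup}
\end{align}
In particular, at fixed variances $n\Delta$ stays between two positive
constants. If $\sigma_w$ is fixed and $\sigma_f^2/\ln n\to\theta$ as
$n\to\infty$, then
\begin{equation}\label{eq:thr}
\Delta\to0\quad\mbox{for }\theta<\tfrac12,\qquad
\liminf\Delta\ge\frac{e^{-2\sigma_w^2}}{24}\Big(1-\frac1{\sqrt{2\theta}}\Big)^2>0
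\quad\mbox{for }\theta>\tfrac12 .
\end{equation}
\end{theorem}

Above the threshold a few presynaptic neurons carry a finite fraction of
$|f|^2$. This is the freezing transition of the random energy model
\cite{derrida} for the variables $f_i^2$. It is also the known boundary of the
central limit theorem for lognormal sums \cite{bkl,bbm}.

Heavy tails do not always help. In the next two examples the weights are
lognormal, $J(\xi)\to0$, and the standardized output has a non-Gaussian limit.
By (F2) and Eq.~(\ref{eq:up}), eventually $\MI<\MI_g$.

\emph{Only (C1) fails.} Let the first $\lfloor\sqrt n\rfloor$ rates coincide,
let the others be independent, and keep the variances fixed. Then $H$ is block
diagonal with constant positive blocks, and Eq.~(\ref{eq:J2}) gives
$J(\xi)=O(1/n)$. The variable $(Y-n)/\sqrt n$ converges in distribution to
$f_1-1$ plus an independent Gaussian, and its variance converges to the variance
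of this limit.

\emph{Only (C2) fails.} Let $n=2$, $\sigma_f^2=\varepsilon$,
$\sigma_w^2=\varepsilon^2$, and
$\Sigma_{12}=-\ln(2-e^{-\varepsilon})=-\varepsilon+\varepsilon^2+O(\varepsilon^3)$.
Then $H_{12}=-H_{11}$, so (C3) holds, and $J(\xi)\le\varepsilon+\varepsilon^2$.
The independent variables $z_\pm=(z_1\pm z_2)/2$ have variances asymptotic to
$\varepsilon^2/2$ and $\varepsilon$, and
$f_1+f_2=2e^{z_+-\varepsilon/2}\cosh z_-$. As $\varepsilon\to0$, we find that
$\Var(Y)/\varepsilon^2\to6$, and that $(Y-2)/\varepsilon$ converges in
distribution to $2g_1+g_2^2-1$, with independent standard Gaussians $g_1,g_2$.

\subsection{Optimality of lognormal rates}

For additive noise of known variance and unknown shape, Gaussian inputs maximize
the guaranteed information \cite{diggavi}. Lognormal rates have a corresponding
property for synaptic noise.

\begin{theorem}\label{th:opt}
(i) Fix $u,v>0$. Consider independent positive rates with a common distribution
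$P$ of mean $1$, variance $u$, and finite $\av{|\ln f_i|}$. Then
\begin{equation}\label{eq:minimax}
\max_P\ \inf_{n\ge1}\ \inf_{w\ \mathrm{admissible}}\MI
=\frac12\ln\Big(1+\frac{u}{v(1+u)}\Big),
\end{equation}
and the lognormal distribution attains the maximum.

(ii) Let $f$ be a single positive nonconstant rate, with $\av{f^\lambda}<\infty$
for all $\lambda$ near $0$. Then $f$ is lognormal if and only if, for all
sufficiently small $\lambda>0$, the rate $f^\lambda$ satisfies $\MI\ge\MI_g$ for
$n=1$ and every lognormal weight.
\end{theorem}

To prove (i), note that the right side of Eq.~(\ref{eq:minimax}) is $\MI_g$ for
all $P$ and $n$. Lognormal rates guarantee this value by Theorem~\ref{th:main}.
For any $P$, choose lognormal weights. Then $Z=|\xi|^2/\av{|\xi|^2}$ is an
average of $n$ independent identically distributed variables $\zeta_i$ with mean
$1$ and integrable logarithm. Hence $Z\to1$ almost surely. The bounds
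$n^{-1}\sum_i\ln\zeta_i\le\ln Z\le Z-1$ make $\ln Z$ uniformly integrable, so
$J(\xi)\to0$. Equation~(\ref{eq:up}) gives $\limsup_n\MI\le\MI_g$.

In (ii), powers of a lognormal variable are lognormal, so one direction follows
from Theorem~\ref{th:main}. For the other, put $\tau^2=\Var(\ln f)$ and choose
$\sigma_w=\lambda\tau$. Taking logarithms of the input and the output, we get
\[
\MI=\MI(\ln f,\ln f+\tau g)=\tfrac12\ln2-D(\ln f+\tau g),
\]
where $g$ is an independent standard Gaussian. This does not depend on
$\lambda$. As $\lambda\to0$, both $\Var(f^\lambda)/\av{f^{2\lambda}}$ and $v$
are asymptotic to $\lambda^2\tau^2$, so $\MI_g\to\frac12\ln2$. The assumed
inequality forces $\ln f+\tau g$ to be Gaussian. Dividing characteristic
functions, we conclude that $\ln f$ is Gaussian.

We do not claim that the maximizer in (i) is unique. Uniqueness appears in (ii),
where the guarantee has to survive a power-law change of the rates.

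\subsection{Implications for coding in the cortex}

Take the cortical values used in \cite{ck}, namely $n=8000$, $v=1.4$, and
$\Var(f)/\av f^2=1.5$. Then $\sigma_f^2=\ln2.5<1$, so Eq.~(\ref{eq:ring}) holds
for every $0<\gamma<1$. For independent rates and lognormal weights,
Eqs.~(\ref{eq:main}) and (\ref{eq:up2}) place MI between $0.257$ and $0.312$
bits. The approximate Eq.~(32) of \cite{ck} gives $0.487$ bits. That expression
diverges near $\Var(f)/\av f^2=4.7$, where Eq.~(\ref{eq:up2}) shows that the
true value is below one bit.

Within this model, the benefit of lognormal rates at cortical parameters is
therefore mainly robustness. They are positive, and they secure the Gaussian
value whatever the number of synapses and the shape of the synaptic noise. For
independent rates and fixed lognormal weights, a gain that survives at large $n$
requires $\Var(f)/\av f^2$ to grow roughly as $\sqrt n$ or faster. These
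conclusions concern noise in the weights, and we make no such claim for additive
or spike-count noise.

\section{Conclusions}

We proved that the Gaussian formula is an exact lower bound on information
transfer through a linear neuron with admissible weights, when the lognormal
rates are independent or satisfy (C1)--(C3). For independent identically
distributed rates it is the best guarantee that is uniform in the number of
synapses and in the weights, in the sense of Eq.~(\ref{eq:minimax}). This
establishes, in these settings, the advantage of heavy tails suggested in
\cite{ck}, while the upper bounds correct its size and remove the divergence.
One question remains open: whether (C1) and (C2) alone imply
Eq.~(\ref{eq:main}) for every $n$. Theorem~\ref{th:chain} shows that (C3) is not
needed for long chains with summable nonnegative covariances.

\appendix

\section{Stationary chains, and proof of Theorem~\ref{th:chain}.}\label{app:chain}

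Take $R(t)=t\Sigma$ and $T=1$. Then $Q=\Sigma$, $V_1=N_1$, and
\[
V_t=\sum_{i=1}^nU_i,\qquad U_i=F_i\sum_{j=1}^nb_{j-i}F_j,\qquad
b_k=e^{(1-t)s_k}-1+ve^{(1-t)s_0}\delta_{k0}.
\]
Since $V_t=\av{Y^2}_t-M_t^2$, its drift is $-F^T\Sigma F$. Its martingale part
is $2\sum_iU_i\,dz_i(t)$. Put $\nu_i=U_i/V_t$ and $\pi_i=F_i^2/|F|^2$, so that
$dN_t/N_t=2\sum_i\pi_i\,dz_i(t)$. These integrands have moments of all orders,
and It\^o's formula gives
\begin{align*}
\av{\ln V_1}&=\ln V_0-\int_0^1\av{F^T\Sigma F/V_t+2\nu^T\Sigma\nu}dt,\\
\av{\ln N_1}&=\ln N_0-\int_0^1\av{2\pi^T\Sigma\pi}dt .
\end{align*}
The left sides are equal. Therefore Eq.~(\ref{eq:lin}) becomes
\begin{equation}\label{eq:A1}
\MI-\MI_g\ge\int_0^1\av{\pi^T\Sigma\pi-\nu^T\Sigma\nu}dt .
\end{equation}
The right side depends on the weights only through $v$.

Fix $t$ and extend $F_i$ to a stationary sequence on $\mathbb Z$. It is ergodic,
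because the covariances of the underlying Gaussian sequence tend to zero. Let
$\bar U_i=F_i\sum_{k\in\mathbb Z}b_kF_{i+k}$. As $\sum_k|b_k|$ is bounded in
$t$, the variables $U_i$ and $\bar U_i$ are bounded in every $L^p$, uniformly in
$i,n,t$. Also $n^{-1}\sum_i\|U_i-\bar U_i\|_p\to0$. The ergodic theorem and the
summability of $s_k$ give the limits in probability
\[
\frac{V_t}n\to\av{\bar U_0}=\sum_kb_ke^{ts_k},\qquad
\frac1nU^T\Sigma U\to\sum_js_j\av{\bar U_0\bar U_j}.
\]
From $V_t\ge v|F|^2$ we get $\av{\bar U_0}\ge v$ and, by Jensen's inequality,
$(n/V_t)^p\le v^{-p}n^{-1}\sum_iF_i^{-2p}$. Hence $n\,\nu^T\Sigma\nu$ is bounded
in $L^2$ uniformly in $n$ and $t$, and its mean converges. Evaluating the fourth
moments of $F$, we obtain
\begin{equation}
n\av{\nu^T\Sigma\nu}\to\sum_{k,l}\kappa_k\kappa_lG_{kl},\qquad
\kappa_k=\frac{b_ke^{ts_k}}{\av{\bar U_0}},\qquad
G_{kl}=\sum_js_je^{t(s_j+s_{j+l}+s_{j-k}+s_{j+l-k})}.
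\end{equation}
The same argument with $b_k=\delta_{k0}$ gives $n\av{\pi^T\Sigma\pi}\to G_{00}$.
Dominated convergence in Eq.~(\ref{eq:A1}) proves Eq.~(\ref{eq:chain}) with
\begin{equation}
c=\int_0^1\sum_{k,l}\kappa_k\kappa_l\,(G_{00}-G_{kl})\,dt,
\end{equation}
where we used $\sum_k\kappa_k=1$.

Now let all $s_k\ge0$, so that $\kappa_k\ge0$. Expand the exponential in
$G_{kl}$. The coefficient of $t^q/q!$ consists of $4^q$ sums of the form
$\sum_js_js_{j+k_1}\cdots s_{j+k_q}$. By H\"older's inequality each is at most
$\sum_js_j^{q+1}$, which is its value for $k=l=0$. Thus $G_{kl}\le G_{00}$. For
$k\ne0$ and $t>0$ the inequality is strict, since
$\sum_js_js_{j-k}<\sum_js_j^2$ (a nonzero summable sequence is not periodic). If
$s_k>0$ for some $k\ne0$, then $\kappa_k>0$ for $t<1$, and so $c>0$.

\section{Quadratic test function, and proof of Theorem~\ref{th:gain}.}\label{app:gain}

Take $R(t)=tI$ and $T=\sigma_f^2$, and put $\beta=e^{\sigma^2-t}>1$.
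Conditionally at time $t$ we have $Y=\sum_iF_i\chi_i$, with independent
lognormal $\chi_i$ of mean $1$. Their second, third, and fourth central moments
are
\[
\beta-1,\qquad(\beta-1)^2(\beta+2),\qquad
(\beta-1)^2(\beta^4+2\beta^3+3\beta^2-3).
\]
Consequently $V_t=(\beta-1)|F|^2$, and
\[
\omega\equiv\frac{\av{(Y-M_t)^3}_t}{V_t}
=(\beta-1)(\beta+2)\frac{\sum_iF_i^3}{|F|^2},\qquad
\av{(Y-M_t)^4}_t\le\Lambda\equiv6\beta^4(\beta-1)^2|F|^4 .
\]
Let $q(y)=(y-M_t)^2-\omega(y-M_t)-V_t$. Under $\av{\cdot}_t$, the variable
$q(Y)$ is the component of $(Y-M_t)^2$ orthogonal to $1$ and $Y$. Hence
$\av{q(Y)^2}_t\le\Lambda$.

We have $\eta_1=F$ and $(\eta_2)_i=2M_tF_i+2(\beta-1)F_i^2$. The vector that
corresponds to $q$ in Eq.~(\ref{eq:test}) is
$\alpha=\eta_2-(2M_t+\omega)\eta_1$, and it satisfies
\[
\alpha_i=2(\beta-1)F_i^2-\omega F_i,\qquad
\alpha\cdot F=-\beta(\beta-1)\sum_iF_i^3 .
\]
We choose $\psi_t(y)=F(y-M_t)/V_t+\alpha\,q(y)/\Lambda$. By orthogonality, and
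since $|\alpha|^2\ge(\alpha\cdot F)^2/|F|^2$, the conditional mean of the
integrand in Eq.~(\ref{eq:test}) is at least
\begin{equation}\label{eq:B1}
\frac{|F|^2}{2V_t}+\frac{|\alpha|^2}{2\Lambda}
\ge\frac1{2(\beta-1)}+\frac1{12\beta^2}\Big(\sum_i\pi_i^{3/2}\Big)^2,\qquad
\pi_i=\frac{F_i^2}{|F|^2}.
\end{equation}
The first term integrates to
$\frac12\ln[(1-e^{-\sigma^2})/(1-e^{-\sigma_w^2})]=\MI_g$.

For the second term we use $\sum_i\pi_i^{3/2}\ge\max\{n^{-1/2},\sum_i\pi_i^2\}$.
Since $\pi_i\propto e^{2z_i(t)}$, Gaussian integration by parts, as is usual for
the random energy model, gives
\[
2t\Big(1-\sum_i\av{\pi_i^2}\Big)=\sum_i\av{\pi_iz_i(t)}
\le\av{\max_iz_i(t)}\le\sqrt{2t\ln n}.
\]
Together with Eq.~(\ref{eq:B1}) and Jensen's inequality, this proves
Eq.~(\ref{eq:gainlow}).

For the upper bound, write $Z=n^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are
independent and lognormal with mean $1$ and $\Var(\ln\zeta_i)=4\sigma^2$. For
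$1<p\le2$ the function $x^{p-1}$ is subadditive and concave, so
\[
\av{Z^p}=\av{\zeta_1Z^{p-1}}
\le n^{1-p}\av{\zeta_1^p}+\av{\Big(\frac1n\sum_{i\ge2}\zeta_i\Big)^{p-1}}
\le n^{1-p}e^{2p(p-1)\sigma^2}+1 .
\]
Equations~(\ref{eq:Jp}) and (\ref{eq:up}) now give Eq.~(\ref{eq:gainup}).

The order $1/n$ at fixed variances follows from the first entry of the maximum
in Eq.~(\ref{eq:gainlow}), and from Eq.~(\ref{eq:gainup}) with $p=2$. For
$\theta<1/2$, we choose $p\in(1,2]$ with $2p\theta<1$ in Eq.~(\ref{eq:gainup}).
For $\theta>1/2$, we substitute $t=\sigma_f^2-r$ in Eq.~(\ref{eq:gainlow}) and
apply Fatou's lemma in $r$. This proves Eq.~(\ref{eq:thr}).

\end{document}
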